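\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\fin}{\hspace{\fill}$\Box$}

\begin{document}
\title{Exact Utility-Privacy Trade-off in Source Coding\\ with Pure Per-Entry Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
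\maketitle

\begin{abstract}
In privacy-constrained source coding, Shinohara and Yagi showed that one single-letter expression gives the trade-off among rate, distortion, and equivocation, whichever private attributes the encoder observes. However, equivocation guarantees nothing to an individual. In this paper, we require pure differential privacy for the private attributes of every entry, against a third party who knows the private attributes, and possibly some public attributes, of all other entries. For every finite memoryless source and every encoded set, we characterize the achievable region by a convex function of finitely many variables. The region is single-letter if the encoder observes all attributes and the third party knows no public attribute. In every other configuration, no finite-letter expression with bounded auxiliary alphabets is valid for all sources, and the optimal rate can exceed the single-letter rate by an arbitrarily large factor. These facts follow from the explicit solution of a ternary source. At zero distortion and for sufficiently sparse data, its factor is $\exp\{(\pi+o(1))/\sqrt{8\eps}\}$ as the privacy level $\eps$ tends to zero. In contrast, the single-letter expression always holds if privacy may fail with exponentially small probability.
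\end{abstract}

\section{Introduction}

A database should be released so that its public attributes remain useful and its private attributes remain hidden. Yamamoto \cite{yam} formulated this task as a source coding problem and solved it when (i) all attributes are encoded and when (ii) only the public attributes are encoded. Sankar et al. \cite{san} developed the model for databases with side information. Since information givers may distrust the encoder as well, Shinohara and Yagi \cite{sy} treated the case where (iii) only some of the private attributes reach the encoder. They obtained a single-letter expression that covers all three cases, and later added a constraint on the leakage to the encoder \cite{sy2}.

These studies measure privacy by an entropy divided by the number $n$ of entries. A code can disclose $o(n)$ entries completely without changing this measure asymptotically. An information giver, on the other hand, needs a guarantee for his or her own entry. Differential privacy \cite{dmns} and its extension to correlated secrets, Pufferfish privacy \cite{km}, give such a guarantee. It is therefore important to know its price in coding rate, and how this price depends on what the encoder observes.

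Related studies leave this question open. Wang et al. \cite{wbi} compared mechanisms with different observations under several measures, including differential privacy, but without a coding rate. The relation between differential privacy and mutual information was studied in \cite{wyz}. With shared randomness, an $\eps$-differentially private mechanism can be compressed at the price of a privacy level of about $2\eps$ \cite{shah}, \cite{ppr}, and the length in \cite{ppr} is close to the mutual information. The space needed to represent a set privately was studied in \cite{ppsy}. In \cite{shah}--\cite{ppsy}, the protected object is the input of the encoder itself. In Yamamoto's model, it is a secret correlated with the data to be reproduced.

In this paper, we determine the region of rate, distortion, and pure per-entry privacy for every finite memoryless source and every encoded set (Theorem \ref{thm:main}). The third party knows the private attributes of all other entries and any prescribed set of their public attributes. The expression involves no blocklength, and each of its points is attained within $O(n^{-1/9})$ at blocklength $n$.

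One may expect this region to be the expression of \cite{sy} with a differentially private test channel. This is true in case (i) if the third party knows no public attribute, and it is always true under approximate privacy (Theorem \ref{thm:single}). Under pure privacy, it fails for some sources in every other configuration. We solve a ternary source explicitly and find that its optimal rate is governed by a differential equation (Theorem \ref{thm:erasure}). For a related source, withholding one private attribute from the encoder multiplies the rate by an arbitrarily large factor, although the single-letter rate does not change. From these solutions we deduce that, outside the one configuration above, no finite-letter expression with bounded auxiliary alphabets is valid for all sources (Theorem \ref{thm:no}).

In the proof, the converse part assigns a convex function to every code. A description by functions also appears in interactive source coding \cite{mi}. The direct part turns any such function back into a code. It adds to a likelihood encoder \cite{scp} a term of negligible probability which protects atypical databases. Privacy is first shown up to a subexponential factor, by a quantity modeled on the capacity of a polynomial \cite{gur}. This factor is then removed by hiding each entry among dummy entries, in the spirit of the shuffle model \cite{bbgn}. The lower bound for the ternary source propagates the privacy constraint over many entries, as packing arguments do \cite{ht}.

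\section{Notation and System Model}

\subsection{Source}

We use the database model of \cite{sy}. The set $\cK$ of attributes is the disjoint union of a nonempty public set $\cR$ and a nonempty private set $\cH$. Each attribute has a finite alphabet, and the $n$ entries are independent copies of $X_{\cK}\sim p_{X_{\cK}}$. The \emph{encoded set} $\cE$ and the \emph{known set} $\cA$ satisfy
\begin{align}
\cR\subseteq\cE\subseteq\cK,\qquad \cH\subseteq\cA\subseteq\cK.
\end{align}
We abbreviate
\begin{align}
X\coloneqq X_{\cE},\qquad S\coloneqq X_{\cH},\qquad Z\coloneqq X_{\cA},
\end{align}
and delete their values of probability zero. Let $P$ be the distribution of $X$ on its alphabet $\cX$. Let $\mu_s$ and $\rho_z$ be the conditional distributions of $X$ given $S=s$ and given $Z=z$, respectively. The convex cone generated by the vectors $\rho_z$ is denoted by $\Gamma$. It contains $P$ and every $\mu_s$.

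Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $a^{+}\coloneqq\max\{a,0\}$. For nonnegative vectors, $\KL(a\|b)\coloneqq\sum_k a_k\log(a_k/b_k)$. The divergence between Bernoulli distributions is written as $\kl(\cdot\|\cdot)$. For a function $f$ on $\cX^n$ and vectors $\sigma_1,\ldots,\sigma_n$ indexed by $\cX$, we write
\begin{align}
\langle f,\sigma^n\rangle\coloneqq\sum_{x^n}f(x^n)\prod_{i=1}^n\sigma_i(x_i).
\end{align}

\subsection{Encoder and Decoder}

The encoder is a stochastic matrix $f_n(j|x^n)$ which produces a codeword $J_n$ taking one of $M_n$ values. The decoder $g_n$ maps $J_n$ to a reproduction $U^n\in\cU^n$ of the public attributes, where $\cU$ is finite. The code is public, and no randomness is shared.

\subsection{Measure of Coding Rate, Utility, and Privacy}

Let $d(x,u)\in[0,\infty)$ be a distortion function which depends on $x$ through its public attributes. The coding rate and the distortion are
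\begin{align}
r_n\coloneqq\frac1n\log M_n,\qquad d_n\coloneqq\frac1n\sum_{i=1}^n\bE[d(X_i,U_i)].
\end{align}
A third party who is interested in $S_i$ observes $J_n$ and $Z^{\setminus i}\coloneqq(Z_k)_{k\ne i}$. The \emph{privacy level} $l_n$ is the least $\eps\ge0$ such that
\begin{align}
&\Pr\{J_n\in\mathcal{T}\,|\,S_i=s,Z^{\setminus i}=z^{\setminus i}\}\nonumber\\
&\quad\le e^{\eps}\Pr\{J_n\in\mathcal{T}\,|\,S_i=s',Z^{\setminus i}=z^{\setminus i}\}\label{eq:dp}
\end{align}
for all $i,s,s',z^{\setminus i}$ and all sets $\mathcal{T}$ of codewords.

For $\cA=\cH$, \eqref{eq:dp} is pure differential privacy of the channel from $S^n$ to $J_n$. For $\cA=\cK$, it protects an individual even if all other information givers hand their entire entries to the third party.

\section{Problem Formulation and Main Theorem}

\subsection{Achievable Region}

\begin{dfn}
A tuple $(R,D,\eps)\in[0,\infty)^3$ is {\bf achievable} if, for every $\gamma>0$ and all large $n$, some code satisfies
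\begin{align}
r_n\le R+\gamma,\quad d_n\le D+\gamma,\quad l_n\le\eps+\gamma.\label{eq:ach}
\end{align}
The set of such tuples is the {\bf achievable region} $\cC(\cE,\cA)$. The region $\cC_{\rm ap}(\cE,\cA)$ under {\bf approximate privacy} is defined by relaxing the last condition: \eqref{eq:dp} must hold at level $\eps+\gamma$ with $e^{-\lambda n}$ added to its right-hand side, for some $\lambda>0$ independent of $n$.\fin
\end{dfn}

The known result for equivocation is as follows. Here and below, a test channel $W(u|x)$ generates $U$ from $X$ alone.

\begin{thm}[Shinohara and Yagi \cite{sy}]
If the last condition in \eqref{eq:ach} is replaced with $\frac1nH(S^n|J_n)\ge E-\gamma$, then $(R,D,E)$ is achievable if and only if some test channel satisfies $R\ge I(X;U)$, $D\ge\bE[d(X,U)]$, and $E\le H(S|U)$.\fin
\end{thm}

We call a nonnegative function $f$ on $\cX$ \emph{$\eps$-private} if $\langle f,\mu_s\rangle\le e^{\eps}\langle f,\mu_{s'}\rangle$ for all $s,s'$. The counterpart of the above expression for our problem is
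\begin{align}
\cS_1(\cE)\coloneqq\{&(R,D,\eps):R\ge I(X;U),\ D\ge\bE[d(X,U)]\nonumber\\
&\text{for some $W$ with all $W(u|\cdot)$ $\eps$-private}\}.
\end{align}

\subsection{Main Theorem}

For a test channel $W$, let $q(u,x)\coloneqq P(x)W(u|x)$ and $p(u)\coloneqq\sum_xq(u,x)$. A \emph{weight} is a matrix $\nu=(\nu_u(x))$ on $\cU\times\cX$ with positive entries, and $\nu_u$ is its $u$th row. The matrix whose $u$th row is $\mu$ and whose other rows are zero is denoted by $[\mu]_u$. We set
\begin{align}
\Lambda(\nu)\coloneqq\sum_{u,x}q(u,x)\log\frac{\nu_u(x)}{P(x)}.
\end{align}

\begin{dfn}
A real function $\Phi$ of weights is an {\bf $(R,\eps)$-potential} for $W$ if it satisfies the following conditions.
\begin{itemize}
\item[(P1)] $\Phi$ is convex as a function of $(\log\nu_u(x))_{u,x}$.
\item[(P2)] $\Lambda(\nu)\le\Phi(\nu)\le R+\sum_up(u)\log\|\nu_u\|$.
\item[(P3)] $\Phi(\nu)\le0$ if all rows of $\nu$ are the same probability vector.
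\item[(P4)] If all rows of $\nu$ lie in $\Gamma$, then for all $u,s,s'$ and $t>0$,
\begin{align*}
\Phi(\nu+t[\mu_s]_u)\le\Phi(\nu+te^{\eps}[\mu_{s'}]_u).
\end{align*}
\end{itemize}
Further, we define
\begin{align}
\cS^*(\cE,\cA)\coloneqq\{&(R,D,\eps):D\ge\bE[d(X,U)]\text{ for some}\nonumber\\
&\text{$W$ that has an $(R,\eps)$-potential}\}.
\end{align}
\fin
\end{dfn}

\begin{thm}\label{thm:main}
For every finite memoryless source and every pair $(\cE,\cA)$,
\begin{align}
\cC(\cE,\cA)=\cS^*(\cE,\cA).
\end{align}
More precisely, every code with $l_n<\infty$ satisfies $(r_n,d_n,l_n)\in\cS^*(\cE,\cA)$. Conversely, for every $(R,D,\eps)\in\cS^*(\cE,\cA)$ and $n\ge n_0$, some code satisfies \eqref{eq:ach} with $\gamma=Cn^{-1/9}$, where $C$ and $n_0$ depend only on the source, $d$, and $\eps$.\fin
\end{thm}

\begin{rem}\label{rem:mix}
For fixed $\eps$, conditions (P1)--(P4) are preserved under convex combinations of $(W,\Phi,R)$. The channel $W_0(u|x)=1/|\cU|$ has the $(0,\eps)$-potential $\Phi_0(\nu)=|\cU|^{-1}\sum_u\log\|\nu_u\|$. Hence, mixing with $(W_0,\Phi_0)$ does not increase $R$.\fin
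\end{rem}

\subsection{Evaluation of the Region}

We first state when the mutual information is the right rate.

\begin{thm}\label{thm:single}
For every finite memoryless source, the following statements hold.
\begin{enumerate}
\item $\cC(\cE,\cA)\subseteq\cC_{\rm ap}(\cE,\cA)=\cS_1(\cE)$ for every $(\cE,\cA)$.
\item $\cC(\cK,\cH)=\cS_1(\cK)$.
\item Let $W$ have positive entries. If $W(u|\cdot)^{\theta}$ is $\eps$-private for all $u$ and $\theta\in[0,1]$, then $W$ has an $(I(X;U),\eps)$-potential. For $\cA=\cK$, this condition is also necessary.\fin
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:single}. Next, we consider one public attribute with values in $\{0,1,*\}$ and distribution $(\alpha/2,\alpha/2,1-\alpha)$, where $0<\alpha<1$. Let $\cU=\{0,1\}$, and let $d(x,u)$ be $1$ if $x=1-u$ and $0$ otherwise. For example, a test result exists only for the patients with some disease, and the results must be reproduced without revealing who is a patient. Without privacy, this is binary erasure quantization \cite{my}, or retrieval \cite{dp}. We write
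\begin{align}
D=\alpha w_0\quad(0\le w_0<\tfrac12),\qquad c(w)\coloneqq\kl(w\|\tfrac12).
\end{align}
The ordinary rate-distortion function is $\alpha c(w_0)$. It is attained by the channel $W^{\circ}$ which flips a bit with probability $w_0$ and maps $*$ to a uniform bit.

We attach one private attribute in two ways. In both, $\cE=\cR$, $\mu_0=\delta_*$, and $\mu_1=(\delta_0+\delta_1)/2$, where $\delta_x$ is the point mass at $x$.
\begin{itemize}
\item {\bf Source I} ($\cA=\cK$): $S=0$ if $X=*$, and $S=1$ otherwise. Since $X$ determines $S$, taking $\cE=\cK$ changes nothing.
\item {\bf Source II} ($\cA=\cH$): $S$ has two more values, with $\mu_{2+x}=(1-\eta)\delta_*+\eta\delta_x$ for $x=0,1$. Here $\alpha\le\eta<1$, $P_S(1)=\alpha/2$, and $P_S(2)=P_S(3)=\alpha/(4\eta)$.
\end{itemize}
Let $R_{\rm I}$ and $R_{\rm II}$ be their minimum achievable rates at $(D,\eps)$. For $\eps>0$, define
\begin{align}
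\beta(v)&\coloneqq\max\{\beta\in[v,\tfrac12]:\kl(\beta\|v)\le\eps\},\\
T(w)&\coloneqq\int_{w_0}^{w}\frac{dv}{\beta(v)-v}\qquad(w_0\le w<\tfrac12),\\
\Xi(w_0,\eps)&\coloneqq\max_{w_0\le w<1/2}c(w)e^{T(w)}.
\end{align}

\begin{thm}\label{thm:erasure}
Let $\eps>0$ and $0\le w_0<1/2$.
\begin{enumerate}
\item For every $\alpha\in(0,1)$,
\begin{align}
R_{\rm I}=\alpha\max\{c(w)e^{T(w)}:\alpha e^{T(w)}\le1\}.\label{eq:RI}
\end{align}
In particular, $R_{\rm I}=\alpha\,\Xi(w_0,\eps)$ for all small $\alpha$.
\item Suppose that $\eps^-\coloneqq\eps-\log\frac{1+2\eta e^{\eps}}{1-\eta}>0$. For all small $\alpha$,
\begin{align}
\alpha\,\Xi(w_0,\eps)\le R_{\rm II}\le\alpha\,\Xi(w_0,\eps^-).\label{eq:RII}
\end{align}
\item The function $\Xi$ satisfies
\begin{align}
\lim_{\eps\to0}\sqrt{2\eps}\,\log\Xi(w_0,\eps)=\arcsin(1-2w_0).\label{eq:arcsin}
\end{align}
\end{enumerate}
\fin
\end{thm}

The proof is in Appendices \ref{app:dir} and \ref{app:conv}.

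\begin{rem}\label{rem:gap}
The functions $W^{\circ}(u|\cdot)$ are $0$-private for Source I, and $\eps$-private for Source II if $\eps^->0$. Thus, the single-letter rate of both sources is $\alpha c(w_0)$. By Theorem \ref{thm:single}, this rate is achievable for Source II once the encoder observes $S$. Take $D=0$, $\eta=\eps^2$, and $\alpha$ sufficiently small. Then, withholding $S$ from the encoder multiplies the optimal rate by $\exp\{(\pi+o(1))/\sqrt{8\eps}\}$ as $\eps\to0$. The rate of Source I exceeds its single-letter rate by a factor of the same form.\fin
\end{rem}

One may still hope to repair $\cS_1$ by auxiliary random variables. What should count as a single-letter expression was discussed by K\"orner \cite{kor}. We adopt a broad definition.

\begin{dfn}\label{dfn:finite}
Fix the alphabets, $d$, and $(\cE,\cA)$. The region has a {\bf finite-letter expression} if the set of all $(p_{X_{\cK}},R,D,\eps)$ with $(R,D,\eps)\in\cC(\cE,\cA)$ is first-order definable, with real constants, in $(\mathbb{R},+,\cdot,<,\exp)$.\fin
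\end{dfn}

This covers every expression built from finitely many copies of the source and finitely many auxiliary variables of bounded cardinality. It may use Shannon or R\'enyi quantities, likelihood ratios, Markov chains, nested maxima and minima, closures, and convex hulls. Auxiliary variables without cardinality bounds are not covered.

\begin{thm}\label{thm:no}
The region $\cC(\cE,\cA)$ has a finite-letter expression for all finite alphabets and distortion functions if and only if $(\cE,\cA)=(\cK,\cH)$. For every other pair, there is a counterexample with alphabets of at most four letters, on which the ratio of the optimal rate to the single-letter rate is unbounded over sources and privacy levels.\fin
\end{thm}

The proof is in Appendix \ref{app:no}.

\section{Proof of Main Theorem (Theorem \ref{thm:main})}

\subsection{Proof Preliminaries}

Let $\Phi$ be an $(R,\eps)$-potential for $W$. Let $\cQ$ be the set of distributions on $\cU\times\cX$ whose marginal on $\cU$ is $p$. We write $I_Q$ for $I(X;U)$ under $Q$, and $p\nu$ for the matrix $(p(u)\nu_u(x))$. For $Q\in\cQ$, define
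\begin{align}
\phi(Q)\coloneqq\inf_{\nu}\{\Phi(\nu)+\KL(Q\|p\nu)\}\in[-\infty,\infty).
\end{align}

\begin{lem}\label{lem:dual}
The function $\phi(Q)+H_Q(X|U)$ is concave and upper semicontinuous, and
\begin{align}
&\Phi(\nu)=\max_{Q\in\cQ}\{\phi(Q)-\KL(Q\|p\nu)\},\label{eq:dual}\\
&\phi(Q)\le\min\{R,I_Q\},\qquad\phi(q)=I_q.\label{eq:phi}
\end{align}
In particular, $\Phi$ is nondecreasing, is $1$-Lipschitz in $\log\nu$ for the maximum norm, and satisfies $\Phi(t\nu)=\Phi(\nu)+\log t$.\fin
\end{lem}

\emph{Proof:} Regard $\Phi$ as a function of $\log\nu$. By the upper bound in (P2), its convex conjugate is infinite outside $\cQ$. On $\cQ$, the conjugate is $-\phi(Q)-H_Q(X|U)$. The Fenchel--Moreau theorem gives \eqref{eq:dual}. Letting $\nu_u\to Q(\cdot|u)$ in (P2) gives $\phi\le R$, and letting all rows tend to $Q_X$ in (P3) gives $\phi\le I_Q$. Finally, $\Lambda(\nu)+\KL(q\|p\nu)=I_q$ gives $\phi(q)\ge I_q$.\fin

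Set $\tau\coloneqq n^{-1/2}\log n$. For any distribution $Q$ on $\cU\times\cX$, let
\begin{align}
\hat\phi(Q)\coloneqq\sup\{\phi(Q'):Q'\in\cQ,\ \|Q'-Q\|\le3\tau\}.
\end{align}
The joint type of $(u^n,x^n)$ is denoted by $Q_{u^nx^n}$. The next two lemmas are proved in Appendices \ref{app:cap} and \ref{app:exch}.

\begin{lem}\label{lem:cap}
Suppose that $p$ is positive, that each letter $u$ occurs $n_u\ge1$ times in $u^n$, and that the type of $u^n$ is within $2\tau$ of $p$. Let $\omega_i\coloneqq p(u_i)/n_{u_i}$. For probability vectors $\sigma_i\ge P/n$, define
\begin{align}
\Psi(\sigma^n)\coloneqq\inf_{t_1,\ldots,t_n>0}\Big\{\Phi(\nu^t)-\sum_i\omega_i\log t_i\Big\},\label{eq:Psi}
\end{align}
where $\nu^t_u\coloneqq n_u^{-1}\sum_{i:u_i=u}t_i\sigma_i$. Then,
\begin{align}
\frac1n\log\sum_{x^n}e^{n\hat\phi(Q_{u^nx^n})}\prod_i\sigma_i(x_i)=\Psi(\sigma^n)+O(\tau\log n).\label{eq:cap}
\end{align}
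The implied constant and the required size of $n$ depend only on $P$ and $|\cU|$.\fin
\end{lem}

\begin{lem}\label{lem:exch}
Let $S_1,\ldots,S_k$ be independent with distribution $P_S$, and let $F(s^k)$ be positive and symmetric. Suppose that $|\log F-G|\le\Delta'$ for a function $G$ which changes by at most $\eps'$ when one argument changes. If $\xi\coloneqq2e^{\eps'}\sqrt{\Delta'/k}/\min_sP_S(s)<1$, then for all $s,s'$,
\begin{align}
\bE[F|S_1=s]\le\frac{e^{\eps'}}{1-\xi}\,\bE[F|S_1=s'].
\end{align}
\fin
\end{lem}

\subsection{Proof of Converse Part}

Fix a code with $l_n<\infty$, and write $u^n(j)\coloneqq g_n(j)$ and $f^j\coloneqq f_n(j|\cdot)$. Define
\begin{align}
W(u|x)&\coloneqq\frac1n\sum_{i=1}^n\Pr\{U_i=u|X_i=x\},\label{eq:W}\\
\Phi(\nu)&\coloneqq\frac1n\sum_jP_{J_n}(j)\log\frac{\langle f^j,(\nu_{u_i(j)})_{i=1}^n\rangle}{P_{J_n}(j)},\label{eq:Phi}
\end{align}
where $j$ runs over the codewords of positive probability. We show that $\Phi$ is an $(r_n,l_n)$-potential for $W$.

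Each logarithm in \eqref{eq:Phi} is a log-sum-exp function of $\log\nu$, so (P1) holds. For (P2), we have
\begin{align}
\Lambda(\nu)&=\frac1n\bE\Big[\log\prod_i\frac{\nu_{U_i}(X_i)}{P(X_i)}\Big]\nonumber\\
&\stackrel{\rm(a)}{\le}\frac1n\bE\Big[\log\bE\Big[\prod_i\frac{\nu_{U_i}(X_i)}{P(X_i)}\Big|J_n\Big]\Big]\nonumber\\
&\stackrel{\rm(b)}{=}\Phi(\nu)\nonumber\\
&\stackrel{\rm(c)}{\le}\frac1nH(J_n)+\sum_up(u)\log\|\nu_u\|,
\end{align}
where
\begin{itemize}
\item[(a)] is Jensen's inequality,
\item[(b)] is Bayes' rule,
\item[(c)] holds because $f^j\le1$.
\end{itemize}
If all rows are the same probability vector, the numerators in \eqref{eq:Phi} sum to at most one. Jensen's inequality then gives (P3).

By \eqref{eq:dp}, $\langle f^j,\sigma^n\rangle$ does not decrease when $\sigma_i=\mu_s$ is replaced with $e^{l_n}\mu_{s'}$, provided that every other $\sigma_k$ is one of the $\rho_z$. By multilinearity, it suffices that every other $\sigma_k$ lies in $\Gamma$. Replacing $\nu_u+t\mu_s$ with $\nu_u+te^{l_n}\mu_{s'}$ at one position after another yields (P4).

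Since $\bE_q[d]=d_n$, we obtain $(r_n,d_n,l_n)\in\cS^*(\cE,\cA)$. This set is preserved when a coordinate increases, because potentials are nondecreasing. It is also closed. Indeed, all potentials are $1$-Lipschitz in $\log\nu$ and vanish when every row is $P$. By the Arzel\`a--Ascoli theorem, any sequence of pairs $(W,\Phi)$ has a locally uniformly convergent subsequence, and (P1)--(P4) pass to the limit. Therefore, $\cC(\cE,\cA)\subseteq\cS^*(\cE,\cA)$.\fin

\subsection{Proof of Direct Part (Achievability)}\label{sec:direct}

Let $(R,D,\eps)\in\cS^*(\cE,\cA)$ with a corresponding pair $(W,\Phi)$, and let $n$ be large. Implied constants depend only on the source, $d$, and $\eps$. Set
\begin{align}
\kappa\coloneqq n^{-1/9},\quad m\coloneqq\lceil\kappa n\rceil,\quad\Delta\coloneqq\sqrt n\log^3n.
\end{align}
Note that $n\tau\log n=o(\Delta)$. By Remark \ref{rem:mix}, we may assume $W\ge\kappa/|\cU|$, at the cost of $O(\kappa)$ in distortion.

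We call $u^n$ \emph{admissible} if its type is within $2\tau$ of $p$ and every letter occurs at least $\kappa m/(2|\cU|)$ times in its first $m$ positions. Let $\chi(Q)\coloneqq\min\{1,(2-\|Q-q\|/\tau)^+\}$. For admissible $u^n$ and $Q=Q_{u^nx^n}$, define
\begin{align}
G_1(u^n,x^n)&\coloneqq\chi(Q)\prod_i\frac{W(u_i|x_i)}{p(u_i)},\\
G_2(u^n,x^n)&\coloneqq e^{n\hat\phi(Q)-\Delta}.
\end{align}
Both are zero for other $u^n$. The term $G_1$ provides utility, and $G_2$ provides privacy.

If $\chi(Q)>0$, then $\hat\phi(Q)\ge\phi(q)=I_q$ and $\log G_1\le nI_q+O(n\tau\log n)$. Hence, for admissible $u^n$ and every $x^n$,
\begin{align}
e^{n\hat\phi(Q)-\Delta}\le G_1+G_2\le e^{n\hat\phi(Q)+\Delta}\le e^{nR+\Delta}.\label{eq:sand}
\end{align}

Let $\bar\chi(x^n)\in[0,1]$ be the mean of $\chi(Q_{U^nx^n})$ under $U^n\sim W^n(\cdot|x^n)$. It changes by at most $2/(n\tau)$ when one letter of $x^n$ changes. By Hoeffding's inequality, $\bE[\bar\chi(X^n)]\ge1-1/n$. For $U^n\sim p^n$ and every $x^n$, we have
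\begin{align}
\bE[G_1(U^n,x^n)]&\stackrel{\rm(a)}{\in}[\bar\chi(x^n)-1/n,\ \bar\chi(x^n)],\label{eq:m1}\\
\bE[G_2(U^n,x^n)]&\stackrel{\rm(b)}{\le}\sum_Qe^{n\hat\phi(Q)-nI_Q-\Delta}\stackrel{\rm(c)}{\le}\frac1n,\label{eq:m2}
\end{align}
where
\begin{itemize}
\item[(a)] holds because $\chi>0$ implies the first condition of admissibility, and the second fails under $W^n(\cdot|x^n)$ with probability at most $|\cU|e^{-\kappa m/(8|\cU|)}$,
\item[(b)] holds because a joint type $Q$ occurs with probability at most $e^{-nI_Q}$,
\item[(c)] holds because there are polynomially many types, and $\hat\phi(Q)\le I_Q+O(\tau\log n)$ by \eqref{eq:phi} and the continuity of entropy.
\end{itemize}

{\bf Generation of codebook}:\quad Draw $u^n(1),\ldots,u^n(M)$ independently from $p^n$, where $M\coloneqq\lceil e^{nR+2\Delta}\rceil$. For $k=1,2$, the variable $G_k$ lies in $[0,e^{nR+\Delta}]$ and has mean at most one. By Bernstein's inequality, $M^{-1}\sum_jG_k(u^n(j),x^n)$ deviates from its mean by more than $1/n$ with probability at most $2\exp\{-e^{\Delta}/(3n^2)\}$. By the union bound, we can fix a codebook with no such deviation for any $k$ and $x^n$.

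{\bf Encoding}:\quad The encoder forms $\tilde X^n$ from $X^n$ as follows. It replaces each of the first $m$ letters with an independent draw from $P$, and replaces each other letter in the same way, independently, with probability $1/n$. It then outputs $j\in\{1,\ldots,M\}$ with probability
\begin{align}
\frac{1-\kappa}{M}(G_1+G_2)(u^n(j),\tilde X^n).
\end{align}
It outputs $j=0$ with the remaining probability, which by \eqref{eq:m1} and \eqref{eq:m2} is
\begin{align}
1-(1-\kappa)\bar\chi(\tilde X^n)+O(1/n)\ge\kappa/2.\label{eq:zero}
\end{align}

{\bf Decoding}:\quad The decoder outputs $u^n(j)$ for $j\ge1$ and a fixed sequence for $j=0$.

{\bf Evaluation}:\quad The rate is $R+O(\Delta/n)$. Since $\tilde X^n\sim P^n$, the term $G_1$ carries probability $1-O(\kappa)$. With at least this probability, the joint type of the reproduction and $\tilde X^n$ is within $2\tau$ of $q$. The sequences $X^n$ and $\tilde X^n$ differ in at most $m+1$ positions on average. Hence, $d_n\le D+O(\kappa)$.

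It remains to check \eqref{eq:dp} for each codeword $j$. When one letter changes, \eqref{eq:zero} changes by a factor of $1+O(1/(n\tau\kappa))=1+o(\kappa)$. This settles $j=0$. Inadmissible codewords are never sent, and the first $m$ entries are ignored. Thus, we fix an admissible $u^n=u^n(j)$, a position $i>m$, and $z^{\setminus i}$.

Let $\cB\coloneqq\{i\}\cup\{k\le m:u_k=u_i\}$, so that $|\cB|\ge\kappa^2n/(2|\cU|)$. Write $\bar\sigma\coloneqq(1-\frac1n)\sigma+\frac1nP$. For $s_{\cB}=(s_k)_{k\in\cB}$, set
\begin{align}
\sigma_k\coloneqq
\begin{cases}
\bar\mu_{s_k}&(k\in\cB),\\
P&(k\notin\cB,\ k\le m),\\
\bar\rho_{z_k}&(k\notin\cB,\ k>m),
\end{cases}
\end{align}
and $F(s_{\cB})\coloneqq\langle(G_1+G_2)(u^n,\cdot),\sigma^n\rangle$. The function $F$ is symmetric, because $G_1+G_2$ depends only on the joint type and $u_k$ is constant on $\cB$. Since $\sum_sP_S(s)\bar\mu_s=P$,
\begin{align}
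\Pr\{J_n=j|S_i=s,z^{\setminus i}\}=\frac{1-\kappa}{M}\bE[F(S_{\cB})|S_i=s],\label{eq:F}
\end{align}
where the components of $S_{\cB}$ on the right are independent with distribution $P_S$. By \eqref{eq:sand} and Lemma \ref{lem:cap},
\begin{align}
|\log F(s_{\cB})-n\Psi(\sigma^n)|\le2\Delta.
\end{align}

Suppose that $s_k$ changes from $s'$ to $s$, and replace $t_k$ with $t_ke^{-\eps}$ in \eqref{eq:Psi}. All vectors involved lie in $\Gamma$. By (P4) and monotonicity, $\Phi(\nu^t)$ does not increase. Hence, $n\Psi$ increases by at most
\begin{align}
\eps'\coloneqq n\omega_k\eps\le\eps\,(1+O(\tau/\kappa)).
\end{align}
Lemma \ref{lem:exch} now applies to \eqref{eq:F} with
\begin{align}
\xi=O\big(\sqrt{\Delta/(\kappa^2n)}\big)=O(n^{-5/36}\log^{3/2}n)=o(\kappa).
\end{align}
We conclude that $l_n\le\eps+O(\kappa)$, which proves the direct part.\fin

\section{Numerical Calculation}

Table \ref{tbl} shows rounded values of \eqref{eq:RI} at $D=0$, where the single-letter rate is $\alpha\log2$. The second column is the maximizer in the definition of $\Xi$. The ratio in the third column applies whenever $\alpha$ is at most the value in the last column. These values are not used in the proofs.

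\begin{table}[htbp]
\centering
\caption{Price of pure privacy for Source I at $D=0$}
\label{tbl}
\begin{tabular}{|c|c|c|c|}\hline
$\eps$ & $w$ & $R_{\rm I}/(\alpha\log2)$ & $e^{-T(w)}$\\ \hline\hline
$\ge\log2$ & $0$ & $1$ & $1$\\
$0.1$ & $0.12$ & $1.4$ & $0.35$\\
$0.03$ & $0.27$ & $6.5$ & $0.025$\\
$0.01$ & $0.36$ & $2.0\times10^{2}$ & $2.8\times10^{-4}$\\ \hline
\end{tabular}
\end{table}

The formula has an intuitive reading. A code of rate $\alpha\log2$ is full when it holds $\alpha n$ test results. If further results caused errors abruptly, a third party who knows the other entries could use the errors to test whether one more patient is present. Thus, as the fraction $t$ of patients grows beyond $\alpha$, the error fraction $w(t)$ may grow only slowly. The optimal potential follows
\begin{align}
\kl\big(w(t)+tw'(t)\,\big\|\,w(t)\big)=\eps
\end{align}
up to the maximum of $tc(w(t))$, and the rate must cover this maximum. When there is a gap, the rate is therefore decided by databases which occur with exponentially small probability. This explains why the gap disappears under approximate privacy.

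\section{Conclusion}

We characterized the region of rate, distortion, and pure per-entry privacy for finite memoryless sources with any encoded set and known set. A single-letter expression holds for $(\cE,\cA)=(\cK,\cH)$. For every other pair, no finite-letter expression in the sense of Definition \ref{dfn:finite} is valid for all sources. The choice of the encoded set thus has a cost which equivocation does not reveal: an attribute that is useless to the optimal test channel can still reduce the rate by an arbitrarily large factor.

We do not claim that the order $n^{-1/9}$ is optimal. Finding the optimal order, and the trade-off with the exponent $\lambda$ of approximate privacy, are left for future work.

\appendices

\section{Proof of Lemma \ref{lem:cap}}\label{app:cap}

For distributions $\lambda_1,\ldots,\lambda_n$ on $\cX$, let $Q^{\lambda}(u,x)\coloneqq\sum_{i:u_i=u}\omega_i\lambda_i(x)$, which belongs to $\cQ$. We first show that
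\begin{align}
\Psi(\sigma^n)=\max_{\lambda}\Big\{\phi(Q^{\lambda})-\sum_i\omega_i\KL(\lambda_i\|\sigma_i)\Big\}.\label{eq:primal}
\end{align}
Let $\pi(i,x)$ range over the distributions of a pair $(I,X)$ such that $U=u_I$ has distribution $p$. By \eqref{eq:dual} and the log-sum inequality with its equality case,
\begin{align*}
\Phi(\nu^t)=\max_{\pi}\Big\{\phi(\pi_{UX})-\sum_{i,x}\pi(i,x)\log\frac{\pi(i,x)}{\omega_it_i\sigma_i(x)}\Big\}.
\end{align*}
The objective is the sum of $\phi+H(X|U)$, $H(I|U,X)$, and an affine function. Hence, it is concave and upper semicontinuous. Let $V(a)$ be its maximum at $t=(1,\ldots,1)$ subject to $\pi_I=a$. Then $V$ is concave and upper semicontinuous, and $\Phi(\nu^t)=\max_a\{V(a)+\sum_ia_i\log t_i\}$. The Fenchel--Moreau theorem gives $\Psi=V(\omega)$, which is \eqref{eq:primal}. This value is finite, as the choice $\lambda_i=q(\cdot|u_i)$ shows.

We use $\sum_i|\omega_i-1/n|\le2\tau$ and $\KL(\lambda_i\|\sigma_i)=O(\log n)$. We also use the continuity bound
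\begin{align}
|\KL(\lambda_i\|\sigma_i)-\KL(\lambda_i'\|\sigma_i)|=O\big((\|\lambda_i-\lambda_i'\|+\tfrac1n)\log n\big).\label{eq:cont}
\end{align}

\emph{Upper bound:} Let $X^n\sim\prod_i\sigma_i$, and fix a joint type $Q$ of positive probability. Let $\lambda_i$ be the distribution of $X_i$ given $Q_{u^nX^n}=Q$. The divergence from a product distribution is superadditive, so
\begin{align*}
\Pr\{Q_{u^nX^n}=Q\}\le\exp\Big\{-\sum_i\KL(\lambda_i\|\sigma_i)\Big\}.
\end{align*}
Moreover, $\|Q-Q^{\lambda}\|\le2\tau$. Take any $Q'\in\cQ$ within $3\tau$ of $Q$. Pass each $\lambda_i$ through the channel given by a maximal coupling of $Q^{\lambda}(\cdot|u_i)$ and $Q'(\cdot|u_i)$. The resulting $\lambda'$ satisfies $Q^{\lambda'}=Q'$ and $\sum_i\omega_i\|\lambda_i-\lambda_i'\|\le5\tau$. By \eqref{eq:primal} and \eqref{eq:cont},
\begin{align*}
\phi(Q')-\frac1n\sum_i\KL(\lambda_i\|\sigma_i)\le\Psi(\sigma^n)+O(\tau\log n).
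\end{align*}
Taking the supremum over $Q'$ and summing over the polynomially many types gives the upper bound in \eqref{eq:cap}.

\emph{Lower bound:} Let $\lambda$ attain \eqref{eq:primal}, and let $X^n\sim\prod_i\lambda_i$. The variable $\log(\lambda_i(X_i)/\sigma_i(X_i))$ has variance $O(\log^2n)$. By Chebyshev's inequality, with probability at least $1/2$, both $\|Q_{u^nX^n}-Q^{\lambda}\|\le3\tau$ and
\begin{align*}
\sum_i\log\frac{\lambda_i(X_i)}{\sigma_i(X_i)}\le\sum_i\KL(\lambda_i\|\sigma_i)+O(\sqrt n\log n)
\end{align*}
hold. On this event, $\hat\phi(Q_{u^nX^n})\ge\phi(Q^{\lambda})$. Restricting the sum in \eqref{eq:cap} to this event and changing the measure gives the lower bound.\fin

\section{Proof of Lemma \ref{lem:exch}}\label{app:exch}

Let $\mathbb{P}_F$ and $\mathbb{P}_G$ be the distributions proportional to $FP_S^k$ and $e^GP_S^k$. Then $\mathbb{P}_F\le e^{2\Delta'}\mathbb{P}_G$. Set $a(s)\coloneqq\bE[F|S_1=s]/\bE[F]$. It suffices to treat an $s$ that maximizes $a$, and then $a(s)\ge1$. Define
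\begin{align*}
Y_l\coloneqq\frac{1\{S_l=s\}}{P_S(s)}-e^{\eps'}\frac{1\{S_l=s'\}}{P_S(s')},
\end{align*}
so that $|Y_l|\le B\coloneqq e^{\eps'}/\min_sP_S(s)$.

Under $\mathbb{P}_G$, the conditional mean of $Y_l$ given all other coordinates is nonpositive. The same is therefore true given $S_1,\ldots,S_{l-1}$. By Hoeffding's lemma, $\bE_G[e^{\theta\sum_lY_l}]\le e^{k\theta^2B^2/2}$ for $\theta>0$. Under $\mathbb{P}_F$, every $Y_l$ has mean $a(s)-e^{\eps'}a(s')$ by symmetry. Jensen's inequality gives
\begin{align*}
\theta k\{a(s)-e^{\eps'}a(s')\}\le\log\bE_F[e^{\theta\sum_lY_l}]\le2\Delta'+\frac{k\theta^2B^2}{2}.
\end{align*}
Optimizing $\theta$, we obtain $a(s)-e^{\eps'}a(s')\le\xi\le\xi a(s)$.\fin

\section{Proof of Theorem \ref{thm:single}}\label{app:single}

We omit letters with $p(u)=0$ and write $\ell_u(x)\coloneqq W(u|x)/p(u)$.

\emph{1)} The inclusion $\cC\subseteq\cC_{\rm ap}$ is clear. For an approximately private code, take $W$ as in \eqref{eq:W}. We proved (P2) without using privacy, and letting $\nu_u\to q(\cdot|u)$ there gives $I_q\le r_n$. Averaging the privacy condition for the event $\{U_i=u\}$ over $z^{\setminus i}$ and $i$ gives
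\begin{align*}
\langle W(u|\cdot),\mu_s\rangle\le e^{\eps+\gamma}\langle W(u|\cdot),\mu_{s'}\rangle+e^{-\lambda n}.
\end{align*}
By compactness, $\cC_{\rm ap}\subseteq\cS_1$.

Conversely, let all $W(u|\cdot)$ be $\eps$-private. After an arbitrarily small mixing with $W_0$, we may assume that $W$ is positive. In this paragraph and the next, $\kappa$ and $\tau$ are small constants, with $\tau$ chosen so that $\|Q-q\|\le3\tau$ implies $\bE_Q[\log\ell_U(X)]\le I_q+\kappa$ and $\bE_Q[d]\le\bE_q[d]+\kappa$. Set $\zeta\coloneqq e^{-\kappa^2\tau n}$ and
\begin{align*}
\chi(Q)&\coloneqq\big(e^{-\kappa^2n(\|Q-q\|-\tau)^+}-\zeta\big)^+,\\
G_1&\coloneqq\chi(Q)\textstyle\prod_i\ell_{u_i}(x_i),\\
G_3&\coloneqq1\{\|Q-q\|\le3\tau\}\textstyle\prod_i\ell_{u_i}(x_i),
\end{align*}
where $Q=Q_{u^nx^n}$. As in Sect. \ref{sec:direct}, there is a codebook of size $M=\lceil e^{n(I_q+2\kappa)}\rceil$ on which the averages of $G_1$ and $G_3$ are within $1/n$ of their means for every $x^n$. These means are at most one. The encoder outputs $j$ with probability $(1-\kappa)G_1(u^n(j),x^n)/M$, and outputs $0$ otherwise. For large $n$, the distortion is at most $\bE_q[d]+O(\kappa)$.

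Fix $i$ and all letters other than $x_i$. The probability of $j=0$ is at least $\kappa/2$ and varies with $x_i$ by at most $2\kappa^2+2/n$. Hence, it varies by a factor of $1+O(\kappa)$. For $j\ge1$, let $\chi_{\max}$ and $\chi_{\min}$ be the extreme values of $\chi$ over $x_i$. Then $\chi_{\max}\le e^{2\kappa^2}\chi_{\min}+\zeta$. If $\chi_{\max}>0$, then $\|Q-q\|\le3\tau$ for every $x_i$. Since $\ell_{u_i}$ is $\eps$-private, we obtain, as functions of $x_i$,
\begin{align*}
\langle G_1,\mu_s\rangle\le e^{\eps+2\kappa^2}\langle G_1,\mu_{s'}\rangle+e^{\eps}\zeta\langle G_3,\mu_{s'}\rangle.
\end{align*}
Over all codewords, the last term contributes probability at most $2e^{\eps}\zeta$. Averaging over the other letters given $z^{\setminus i}$ proves $\cS_1\subseteq\cC_{\rm ap}$.

\emph{2)} Here $S$ is a function of $X$, and $Z=S$. Let all $W(u|\cdot)$ be $\eps$-private, and set $a_u(s)\coloneqq\langle\ell_u,\mu_s\rangle>0$. Define
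\begin{align*}
\psi_1(Q)&\coloneqq\min\{I_q(S;U),\ \bE_Q[\log a_U(S)]\},\\
\psi_2(Q)&\coloneqq\min\{I_q(X;U|S),\ I_Q(X;U|S)\},\\
\Phi(\nu)&\coloneqq\max_{Q\in\cQ}\{\psi_1(Q)+\psi_2(Q)-\KL(Q\|p\nu)\}.
\end{align*}
Since $\sum_up(u)a_u(s)=1$, we have $\bE_Q[\log a_U(S)]\le I_Q(S;U)$. Hence, $\psi_1+\psi_2\le\min\{I_q,I_Q\}$, with equality at $Q=q$. This gives (P1)--(P3) with $R=I_q$.

A weight with rows in $\Gamma$ has the form $\nu_u=\sum_s\pi_u(s)\mu_s$. By the chain rule,
\begin{align*}
\KL(Q\|p\nu)-\psi_2(Q)\ge\KL(Q_{US}\|p\pi),
\end{align*}
with equality if $Q(x|s,u)=\mu_s(x)$. Write the minimum in $\psi_1$ as a minimum over convex combinations. The minimax theorem \cite{sion} then gives
\begin{align*}
\Phi(\nu)=\min_{0\le\theta\le1}\Big\{&(1-\theta)I_q(S;U)\\
&+\sum_up(u)\log\sum_s\pi_u(s)a_u(s)^{\theta}\Big\}.
\end{align*}
Since $a_u(s)^{\theta}\le e^{\eps}a_u(s')^{\theta}$, (P4) holds. Theorem \ref{thm:main} and part 1) complete the proof.

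\emph{3)} By the same minimax argument,
\begin{align*}
\Phi(\nu)&\coloneqq\max_{Q\in\cQ}\big\{\min\{I_q,\bE_Q[\log\ell_U(X)]\}-\KL(Q\|p\nu)\big\}\\
&=\min_{0\le\theta\le1}\Big\{(1-\theta)I_q+\sum_up(u)\log\langle\ell_u^{\theta},\nu_u\rangle\Big\}.
\end{align*}
The first form gives (P1)--(P3). The second gives (P4) if every $\ell_u^{\theta}$ is $\eps$-private.

Conversely, let $\cA=\cK$, so that $\Gamma$ is the whole orthant. Let $\Phi$ be an $(I_q,\eps)$-potential. The function $\Phi-\Lambda$ is nonnegative and convex in $\log\nu$. It vanishes at $\nu_u=P$ by (P3), and at $\nu_u=P\ell_u$ by (P2). Hence, it vanishes at $\nu_u=P\ell_u^{1-\theta}$. For this $\nu$ and small $t>0$, the weight $\nu'\coloneqq\nu+t[\mu_s-e^{\eps}\mu_{s'}]_u$ satisfies
\begin{align*}
\Lambda(\nu')\le\Phi(\nu')\le\Phi(\nu)=\Lambda(\nu).
\end{align*}
Differentiating at $t=0$ gives $\langle\ell_u^{\theta},\mu_s-e^{\eps}\mu_{s'}\rangle\le0$.\fin

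\section{Proof of Theorem \ref{thm:erasure}: Upper Bounds and \eqref{eq:arcsin}}\label{app:dir}

\emph{The curve:} On $(0,1/2)$, the function $\beta$ is continuous and nondecreasing, and $\beta(v)>v$. Let $w^*\in(0,1/2)$ solve $\kl(\frac12\|w^*)=\eps$. Then $\kl(\beta(v)\|v)=\eps$ for $v\le w^*$, and $\beta(v)=1/2$ for $v\ge w^*$. From $\kl(\beta\|v)=\int_v^{\beta}\frac{\beta-x}{x(1-x)}dx$, we obtain
\begin{align}
\sqrt{2\eps v(1-v)}\le\beta(v)-v\le\sqrt{2\eps\beta(v)(1-\beta(v))}\label{eq:beta}
\end{align}
for $0<v\le w^*$. Thus $T$ is finite, also for $w_0=0$, and it increases to infinity as $w\to1/2$.

For $t\ge\alpha$, define $w(t)$ by $T(w(t))=\log(t/\alpha)$, and let $b_*(t)\coloneqq tw(t)$. For $t>\alpha$,
\begin{align}
b_*'=\beta(w),\qquad\frac{d}{dt}\{tc(w)\}=c(b_*')-\kl(b_*'\|w).\label{eq:ode}
\end{align}
The last derivative is always at least $c(b_*')-\eps$, with equality while $w\le w^*$. It is nonpositive once $w\ge w^*$. Hence, the maximum defining $\Xi$ is attained at some $w\le\max\{w_0,w^*\}$. The right-hand side of \eqref{eq:RI} is
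\begin{align*}
R_*\coloneqq\max_{\alpha\le t\le1}tc(w(t)).
\end{align*}

\emph{Proof of \eqref{eq:arcsin}:} As $\eps\to0$, we have $w^*\to1/2$ and $\beta(v)\to v$. By \eqref{eq:beta}, $\sqrt{2\eps}\,T(w)$ is at most $\int_{w_0}^{w}\{v(1-v)\}^{-1/2}dv$ for $w\le w^*$, and converges to this integral for every fixed $w<1/2$. Moreover, $0<c(w)\le\log2$. The limit in \eqref{eq:arcsin} is therefore
\begin{align*}
\int_{w_0}^{1/2}\frac{dv}{\sqrt{v(1-v)}}=\arcsin(1-2w_0).
\end{align*}

\emph{Upper bound for Source I:} We construct an $(R_*,\eps)$-potential for $W^{\circ}$, whose output distribution $p$ is uniform. For $Q\in\cQ$, write $N\coloneqq Q\{X\ne*\}$. Let $\cQ_0$ be the compact set of all $Q\in\cQ$ with $N\ge\alpha$ and $\bE_Q[d]=b_*(N)$. Define
\begin{align*}
\Phi_1(\nu)&\coloneqq\max_{Q\in\cQ_0}\{Nc(w(N))-\KL(Q\|p\nu)\},\\
\Phi(\nu)&\coloneqq\sup_{\gamma\in[0,1)^2}\Phi_1(\nu^{\gamma}),
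\end{align*}
where $\nu^{\gamma}_u\coloneqq\nu_u+\gamma_u\nu_u(*)(\mu_1-\mu_0)$.

The function $\Phi_1$ is nondecreasing and convex in $\log\nu$. Each entry of $\log\nu^{\gamma}$ is convex in $\log\nu$. Hence, (P1) holds. The lower bound in (P2) follows from the choice $Q=q$ and $\gamma=0$. The upper bound follows from $\|\nu^{\gamma}_u\|=\|\nu_u\|$.

For (P3), let $\ell^w_u(x)$ be $2(1-w)$, $2w$, and $1$ for $x=u$, $1-u$, and $*$, respectively. On $\cQ_0$, we have $Nc(w(N))=\bE_Q[\log\ell^{w(N)}_U(X)]$. Thus,
\begin{align*}
\Phi_1(\nu^{\gamma})\le\max_{0\le w\le1/2}\frac12\sum_u\log\langle\ell_u^w,\nu^{\gamma}_u\rangle.
\end{align*}
Since $\langle\ell^w_u,\mu_1-\mu_0\rangle=0$ and $\ell^w_0+\ell^w_1=2$, Jensen's inequality gives (P3).

For (P4), we first show that for $a>0$,
\begin{align}
\Phi_1(\nu+a[\mu_0]_u)\le\Phi_1(\nu+ae^{\eps}[\mu_1]_u).\label{eq:half}
\end{align}
Let $Q$ attain the left-hand side, and set $y\coloneqq Q(u,*)\,a/(a+\nu_u(*))$. If $y=0$, the same $Q$ proves \eqref{eq:half}. Otherwise, let $\bar\beta\coloneqq\{b_*(N+y)-b_*(N)\}/y$. Move the mass $y$ from $(u,*)$ to $(u,u)$ and $(u,1-u)$ in the ratio $(1-\bar\beta):\bar\beta$. The new distribution belongs to $\cQ_0$. By the log-sum inequality, its divergence for the new weight exceeds the old divergence by at most
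\begin{align*}
y(1-\bar\beta)\log\frac{2(1-\bar\beta)}{e^{\eps}}+y\bar\beta\log\frac{2\bar\beta}{e^{\eps}}=y\{c(\bar\beta)-\eps\}.
\end{align*}
By \eqref{eq:ode} and the convexity of $c$, the term $Nc(w(N))$ increases by at least the same amount. This proves \eqref{eq:half}.

We have
\begin{align*}
(\nu+a[\mu_0]_u)^{\gamma}=\nu^{\gamma}+a\gamma_u[\mu_1]_u+a(1-\gamma_u)[\mu_0]_u.
\end{align*}
By \eqref{eq:half} and monotonicity, $\Phi_1$ at this weight is at most $\Phi_1((\nu+ae^{\eps}[\mu_1]_u)^{\gamma})$. Hence, \eqref{eq:half} also holds for $\Phi$. In the other direction, every $(\nu+a[\mu_1]_u)^{\gamma}$ equals $(\nu+a[\mu_0]_u)^{\gamma'}$ for some $\gamma'\in[0,1)^2$. Hence, $\Phi(\nu+a[\mu_1]_u)\le\Phi(\nu+a[\mu_0]_u)$. Since $\Phi$ is nondecreasing, (P4) follows. By Theorem \ref{thm:main}, $R_{\rm I}\le R_*$.

\emph{Upper bound for Source II:} Take a code of privacy level $\eps_1$ for Source I. Fix $j$ and all letters other than $x_i$, and let $f(x_i)$ be the probability of $j$. The mean $\langle f,\mu_1\rangle$ is within a factor $e^{\eps_1}$ of $f(*)$. Thus $f(x)\le2e^{\eps_1}f(*)$, and
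\begin{align*}
(1-\eta)f(*)\le\langle f,\mu_s\rangle\le(1+2\eta e^{\eps_1})f(*)\quad(s=2,3).
\end{align*}
Averaging over the other letters shows that the same code has level at most $\eps_1+\log\frac{1+2\eta e^{\eps_1}}{1-\eta}$ for Source II. Its rate and distortion do not change. Letting $\eps_1\to\eps^-$ gives the upper bound in \eqref{eq:RII}.\fin

\section{Proof of Theorem \ref{thm:erasure}: Lower Bounds}\label{app:conv}

Let $(R,\alpha w_0,\eps)$ be achievable. For Source I, set $\bar t\coloneqq1$. For Source II, set $\bar t\coloneqq\eta/4$ and assume $\alpha<\bar t$ and $R\le\eta^2/8$. We prove that
\begin{align}
R\ge\max_{\alpha\le t\le\bar t}tc(w(t)).\label{eq:goal}
\end{align}
This completes \eqref{eq:RI}. It also completes \eqref{eq:RII}, because for small $\alpha$ the maximum equals $\alpha\,\Xi(w_0,\eps)$ and is less than $\eta^2/8$. We may assume $w_0>0$, since the case $w_0=0$ follows by letting $w_0\downarrow0$.

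\emph{Reduction:} By Theorem \ref{thm:main} and Remark \ref{rem:mix}, there is an $(R,\eps)$-potential $\Phi$ for a channel whose distortion is exactly $\alpha w_0$. For a positive vector $v=(v_0,v_1,v_*)$, let $\nu(v)$ be the weight with $\nu_u(u)=v_0$, $\nu_u(1-u)=v_1$, and $\nu_u(*)=v_*$. For $0<b<t<1$, define
\begin{align*}
F(v)&\coloneqq\max\{\Phi(\nu(v)),\ \log\|v\|\},\\
Q_{t,b}&\coloneqq(t-b,\ b,\ 1-t),\\
\psi(t,b)&\coloneqq\inf_v\{F(v)+\KL(Q_{t,b}\|v)\}.
\end{align*}
The choices $v=Q_{t,b}$ in (P2) and $v=(t/2,t/2,1-t)$ in (P3), and the lower bound in (P2), give
\begin{align}
\psi(t,b)\le\min\{R,\ tc(b/t)\},\quad\psi(\alpha,\alpha w_0)\ge\alpha c(w_0).\label{eq:psi}
\end{align}

\emph{One step:} We claim that for $0<y<\bar t-t$,
\begin{align}
\psi(t,b)\le\max_{0\le\beta\le1}\{\psi(t+y,b+y\beta)-y(c(\beta)-\eps)\}.\label{eq:step}
\end{align}
Let $k(\beta,v)\coloneqq\KL(Q_{t+y,b+y\beta}\|v)-y(c(\beta)-\eps)$. It is concave in $\beta$, because $(a+y\beta)\log(a+y\beta)-y\beta\log\beta$ is concave for every $a\ge0$. Moreover, $F+k$ is convex in $\log v$. By the minimax theorem, the right-hand side of \eqref{eq:step} is $\inf_v\{F(v)+\max_{\beta}k(\beta,v)\}$.

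Fix $v$, with $\|v\|=1$ by homogeneity. The maximizing $\beta$ lies in $(0,1)$, and the condition of stationarity is
\begin{align*}
\frac{y(1-\beta)v_0}{t-b+y(1-\beta)}=\frac{y\beta v_1}{b+y\beta}\eqqcolon\frac a2.
\end{align*}
The vector $v^-\coloneqq v-a\mu_1$ is positive. With $v'\coloneqq v^-+ae^{-\eps}\mu_0$,
\begin{align*}
k(\beta,v)&\stackrel{\rm(a)}{=}(t-b)\log\frac{t-b}{v^-_0}+b\log\frac{b}{v^-_1}\\
&\quad+y\log\frac{y}{ae^{-\eps}}+(1-t-y)\log\frac{1-t-y}{v_*}\\
&\stackrel{\rm(b)}{\ge}\KL(Q_{t,b}\|v'),
\end{align*}
where
\begin{itemize}
\item[(a)] is the equality case of the log-sum inequality,
\item[(b)] is the log-sum inequality for the last two terms.
\end{itemize}
If the rows of $\nu(v^-)$ lie in $\Gamma$, then (P4), applied to both rows, gives $F(v)\ge F(v')$. Hence, $F(v)+k(\beta,v)\ge\psi(t,b)$.

For Source I, $\Gamma$ is the whole orthant, and \eqref{eq:step} follows. For Source II, $\Gamma$ contains every nonnegative vector whose mass on $\{0,1\}$ is at most $\eta$ times its mass on $*$. The remaining $v$ therefore satisfy $v_0+v_1>\eta/2$. For them, Pinsker's inequality gives
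\begin{align*}
F(v)+k(\tfrac12,v)\ge2(\eta/2-\bar t\,)^2=\eta^2/8\ge R\ge\psi(t,b).
\end{align*}
This proves \eqref{eq:step} for both sources.

\emph{Passage to a curve:} Iterate \eqref{eq:step} from $(\alpha,\alpha w_0)$ with step $y$, and join the resulting points by segments. The slopes lie in $[0,1]$, so $0<b<t$ is preserved. As $y\to0$, a subsequence converges locally uniformly to a Lipschitz function $b$ on $[\alpha,\bar t)$. Since $c$ is convex, $\int c(b')$ is lower semicontinuous under this convergence. By \eqref{eq:psi},
\begin{align}
E(t)&\coloneqq\alpha c(w_0)+\int_{\alpha}^{t}\{c(b'(x))-\eps\}\,dx\nonumber\\
&\le\min\{R,\ tc(b(t)/t)\}.\label{eq:E}
\end{align}

\emph{Comparison:} By \eqref{eq:psi}, $R\ge\alpha c(w_0)$. Since $tc(w(t))$ is continuous and does not increase once $w(t)\ge w^*$, it suffices to treat the interval on which $t<\bar t$ and $w(t)<w^*$. Let $h\coloneqq b-b_*$ and $\theta\coloneqq c'(b_*')$. The function $\theta$ is continuous, nondecreasing, and nonpositive. By \eqref{eq:ode}, the convexity of $c$, and integration by parts,
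\begin{align}
E(t)-tc(w(t))\ge\int_{\alpha}^{t}\theta h'\,dx=\theta(t)h(t)-\int_{\alpha}^{t}h\,d\theta.\label{eq:parts}
\end{align}

We show that $h\le0$ on this interval. Otherwise, let $t_0\coloneqq\inf\{t:h(t)>0\}$, so that $h(t_0)=0$. There are points $t>t_0$ arbitrarily close to $t_0$ with $h(t)=\max_{[t_0,t]}h>0$. At these points,
\begin{align*}
\theta(t_0)h(t)&\stackrel{\rm(c)}{\le}E(t)-tc(w(t))\\
&\stackrel{\rm(d)}{\le}t\{c(b(t)/t)-c(w(t))\}\stackrel{\rm(e)}{\le}c'(b(t)/t)\,h(t),
\end{align*}
where
\begin{itemize}
\item[(c)] follows from \eqref{eq:parts}, since $h\le0$ on $[\alpha,t_0]$ and $h\le h(t)$ on $[t_0,t]$,
\item[(d)] is \eqref{eq:E},
\item[(e)] is the convexity of $c$.
\end{itemize}
Dividing by $h(t)$ and letting $t\to t_0$ gives $c'(\beta(w(t_0)))\le c'(w(t_0))$. This contradicts $\beta(w)>w$.

Hence $h\le0$, and the right-hand side of \eqref{eq:parts} is nonnegative. Therefore, $R\ge E(t)\ge tc(w(t))$, which proves \eqref{eq:goal}.\fin

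\section{Proof of Theorem \ref{thm:no}}\label{app:no}

For $(\cE,\cA)=(\cK,\cH)$, Theorem \ref{thm:single} gives a finite-letter expression. For any other pair, we realize one of our two sources, keeping all unused attributes constant.
\begin{itemize}
\item If $\cA\ne\cH$, place the ternary variable in a public attribute belonging to $\cA$, and the secret of Source I in any private attribute.
\item If $\cA=\cH$, then $\cE\ne\cK$. Place the ternary variable in any public attribute, and the secret of Source II, with $\eta=\eps^2$, in a private attribute outside $\cE$.
\end{itemize}
Let $R(\alpha,w_0,\eps)$ be the resulting minimum rate. Since $\eps^-/\eps\to1$, Theorem \ref{thm:erasure} gives, in both cases,
\begin{align}
\lim_{\eps\to0}\sqrt{2\eps}\,\log\limsup_{\alpha\to0}\frac{R(\alpha,w_0,\eps)}{\alpha}=\arcsin(1-2w_0).\label{eq:def}
\end{align}
By Remark \ref{rem:gap}, the ratio to the single-letter rate is unbounded.

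Suppose that the region has a finite-letter expression. Minima, limits, upper limits, and inverses of definable functions are definable. By \eqref{eq:def}, the restriction of the sine function to $(0,\pi/2)$ is then definable. However, Bianconi \cite{bia} proved that no restriction of the sine function to a nonempty open interval is definable in $(\mathbb{R},+,\cdot,<,\exp)$, even with real constants. This is a contradiction.\fin

\end{document}
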